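\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of MINRES and GMRES residual bounds for the regularized weak Galerkin approximation of Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
Huang and Wang estimated the residuals of MINRES and GMRES for the lowest-order weak Galerkin
approximation of Stokes flow, regularized at one element and preconditioned with the exact velocity block
and the pressure mass matrix. A short proof is given here in which one $2\times 2$ determinant and one polynomial
serve both methods. The resulting inequalities are explicit. They hold in exact arithmetic and without restarts,
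on connected simplicial meshes in dimension $d=2,3$, for all positive values of the viscosity and the regularization parameter.
They imply the estimates of Huang and Wang, with the same convergence factor, up to an absolute constant for MINRES
and a constant depending only on the ratio of element volumes for GMRES.
The original leading constants are also recovered, for MINRES if the inf-sup constant satisfies $\beta^2\le d/5$
or one more step is taken, and for GMRES if the volume ratio is at most four or the pressure norm is weighted by volume.
These two provisos arise at gaps in the original argument.

\section{Introduction}
\label{SEC:intro}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded polygon or polyhedron. Our subject is the Stokes problem
\begin{equation}
-\mu\Delta\V{u}+\nabla p=\V{f}\ \text{ in }\Omega,\qquad
\nabla\cdot\V{u}=0\ \text{ in }\Omega,\qquad
\V{u}=\V{g}\ \text{ on }\partial\Omega,
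\label{stokes}
\end{equation}
with viscosity $\mu>0$. Since (\ref{stokes}) fixes the pressure only up to a constant, its lowest-order
weak Galerkin (WG) discretization is singular. One remedy is to pin the pressure on one element $K_1$ by inserting a single
entry $-d_{11}<0$ in the pressure block. This replaces the zero eigenvalue by a small one. The effect of pinning on conditioning
is also discussed in \cite{BochevLehoucq} (Neumann problems) and \cite{LyuAnXu} (marker-and-cell schemes).

Huang and Wang \cite{HW} analyzed the minimal residual method (MINRES) with a block diagonal preconditioner, and
the generalized minimal residual method (GMRES) with a block triangular one, for the pinned system.
They later treated general rank-one regularizations in \cite{HW2}.
Let $A$ be the velocity stiffness matrix, $M$ the pressure mass matrix, and $\beta$ the discrete inf-sup constant, and put
\begin{equation}
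\eps=\frac{\mu d_{11}}{|K_1|},\quad
\delta=\frac{\mu d_{11}}{|\Omega|},\quad
\rho_0=\frac{\sqrt d-\beta}{\sqrt d+\beta},\quad
\sigma=\Big(\frac{d\,\lambda_{\max}(M)}{\lambda_{\min}(A)}\Big)^{\frac12},\quad
\kappa=\Big(\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}\Big)^{\frac12}.
\label{params}
\end{equation}
The main result of \cite{HW} (Propositions 3.1 and 4.1 there) is that, on quasi-uniform meshes,
\begin{align}
\text{MINRES:}\quad &\frac{\|\V{r}_{2k+1}\|}{\|\V{r}_0\|}\lesssim\frac{2(d+\eps+\delta)}{\delta}\,\rho_0^{\,k}
&&\text{if }\eps\ll\tfrac12\big(\sqrt{1+4\beta^2}-1\big),
\label{HW-1}\\
\text{GMRES:}\quad &\frac{\|\V{r}_{k}\|}{\|\V{r}_0\|}\lesssim\frac{2(d+1)(d+2+\sigma)}{\delta}\,\rho_0^{\,k-2}
&&\text{if }\eps\ll\beta^2 .
\label{HW-2}
\end{align}
The sign $\lesssim$ is not defined in \cite{HW}. In the proofs it marks the omission of terms that vanish with $\eps$,
from both the constant and the convergence factor. Those proofs use the Bauer--Fike theorem for the bulk of the spectrum.
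They estimate the small eigenvalue twice, by differentiating an eigenpair for MINRES and by a constrained minimization for GMRES.
They then need a two-interval convergence theorem for MINRES, and contour integrals and a Chebyshev bound for GMRES.

The proof given here is shorter and has no remainder terms. The small eigenvalue is estimated once, as the determinant of a
$2\times2$ matrix divided by its trace. Each method then reduces to making $|t\,s(t)|$ small on one interval, for a polynomial $s$ with $s(0)=1$.
No lemma of \cite{HW} is used, and $\eps$ need not be small. The outcome compares with (\ref{HW-1}) and (\ref{HW-2}) as follows.
\begin{itemize}
\item If $\lesssim$ means ``up to a constant'', both estimates hold with exactly the factor $\rho_0$ whenever $\eps\le\beta^2$,
which is weaker than either hypothesis above. The constant is absolute in (\ref{HW-1}) and an absolute multiple of the
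quasi-uniformity measure $\kappa$ in (\ref{HW-2}); see Proposition~\ref{pro:exact}.
\item If $\lesssim$ is read as in \cite{HW}, Propositions~\ref{pro:minres} and \ref{pro:gmres} give both estimates with their leading constants multiplied by
\begin{equation}
\omega=\frac{4\beta^2}{d-\beta^2}\qquad\text{and}\qquad\max\{1,\kappa/2\},
\label{omega}
\end{equation}
respectively. Here $\omega\le1$ if $\beta^2\le d/5$, and $\omega\le12$ always. The first factor can be dropped at the cost of one
more step. The second can be dropped if the pressure norm is weighted by volume.
\end{itemize}
When these factors exceed one, we do not prove the printed numerical constants, and the argument of \cite{HW} does not prove them either.
It omits the eigenvalue $1$ in the MINRES case, and it computes Euclidean norms of nonsymmetric matrices from their eigenvalues in the GMRES case.
We show that the factor $\omega$ cannot be improved from the spectral information on which both proofs rest.

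Several ingredients are known. Removing an outlying eigenvalue by a linear factor is classical
\cite{AxelssonLindskog,Campbell,Jennings} and is also the strategy of \cite{HW}. The symmetry of the spectrum behind the substitution
$t=\lambda(\lambda-1)$ was exploited by Fischer, Ramage, Silvester, and Wathen \cite{FRSW}, and eliminating the velocity from the
eigenvalue problem is standard \cite{SilvesterWathen}. The algebraic reduction of a block triangular preconditioner to the Schur
complement appears in Southworth, Sivas, and Rhebergen \cite[Section 2.2]{SSR}. Our polynomial is an instance of the
Bernstein--Szeg\H{o} construction for weighted Chebyshev problems; see the survey \cite{Rubin}.

Section~\ref{SEC:formulation} describes the discrete system and proves the estimates shared by the two methods.
Sections~\ref{SEC:minres} and \ref{SEC:gmres} complete the proof for MINRES and GMRES.
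Section~\ref{SEC:exact} goes beyond \cite{HW} by removing the dependence of the convergence factor on $\eps$,
and Section~\ref{SEC:conclusions} concludes. Appendix~\ref{SEC:sharp}, on which none of the bounds depends, proves the sharpness of $\omega$.

\section{The regularized weak Galerkin system and basic estimates}
\label{SEC:formulation}

Let $\{K_1,\dots,K_N\}$, $N\ge2$, be a simplicial mesh of $\Omega$ that is connected through its interior facets.
A scalar weak function $u$ consists of a number $u_K$ for each element and a number $u_e$ for each facet.
With the boundary data moved to the right-hand side, $u_e=0$ on $\partial\Omega$.
The weak gradient on $K$ lies in the Raviart--Thomas space $RT_0(K)=P_0(K)^d+\V{x}P_0(K)$ and is defined by
\begin{equation}
(\nabla_w u,\V{w})_K=\sum_{e\subset\partial K}(u_e-u_K)\int_e\V{w}\cdot\V{n}_{K,e},\qquad\forall\,\V{w}\in RT_0(K),
\label{weak-grad}
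\end{equation}
where $\V{n}_{K,e}$ is the outward unit normal. A discrete velocity $\V{u}\in\mathbb{R}^n$ has $d$ such components.
The symmetric matrices $A$ and $M$ and the matrix $B$ ($A$, $M_p^\circ$, and $B^\circ$ in \cite{HW}) are given by
\[
\V{u}^TA\V{u}=\sum_K\|\nabla_w\V{u}\|_{L^2(K)}^2,\qquad
M=\operatorname{diag}(|K_1|,\dots,|K_N|),\qquad
(B\V{u})_K=\sum_{e\subset\partial K}|e|\,\V{u}_e\cdot\V{n}_{K,e}.
\]
Let $\V{e}_1$ be the first coordinate vector of $\mathbb{R}^N$. The regularized matrix, acting on $(\mu\V{u},\V{p})$, and its two preconditioners are
\[
\mathcal{A}=\begin{bmatrix}A&-B^T\\-B&-\mu d_{11}\V{e}_1\V{e}_1^T\end{bmatrix},\qquad
\mathcal{P}_d=\begin{bmatrix}A&0\\0&M\end{bmatrix},\qquad
\mathcal{P}_t=\begin{bmatrix}A&0\\-B&-M\end{bmatrix}.
\]
Throughout, $\mu>0$, $d_{11}>0$, and the initial residual $\V{r}_0\ne\V{0}$ are arbitrary, and $\|\cdot\|$ is the Euclidean or spectral norm.
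In exact arithmetic and without restarts, the residuals of MINRES or GMRES for a matrix $\mathcal{C}$ satisfy, by definition,
\begin{equation}
\|\V{r}_k\|=\min\{\|\phi(\mathcal{C})\V{r}_0\|:\ \phi\text{ a polynomial},\ \deg\phi\le k,\ \phi(0)=1\}.
\label{minimal}
\end{equation}
We number eigenvalues of symmetric matrices in increasing order and write $Y\le Z$ if $Z-Y$ is positive semi-definite.
Weyl's monotonicity theorem \cite[Section 4.3]{HornJohnson} says that then $\lambda_j(Y)\le\lambda_j(Z)$ for all $j$.

\begin{lem}
\label{lem:G}
The matrix $A$ is positive definite. For $G=M^{-\frac12}BA^{-\frac12}$, the eigenvalues of $GG^T$ satisfy
$0=\gamma_1<\gamma_2\le\dots\le\gamma_N\le d$, and $\V{v}=|\Omega|^{-\frac12}(|K_1|^{\frac12},\dots,|K_N|^{\frac12})^T$ is a unit null vector.
\end{lem}

\begin{proof}
The $d+1$ fluxes of $\V{w}$ in (\ref{weak-grad}) can be prescribed freely. Hence $\nabla_wu=0$ forces $u_e=u_K$ for all $e\subset\partial K$,
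and then $u=0$ by connectedness and the boundary condition. So $A$ is positive definite.
Constant $\V{w}$ in (\ref{weak-grad}) gives
\begin{equation}
\int_K\nabla_wu=\sum_{e\subset\partial K}|e|\,u_e\,\V{n}_{K,e}.
\label{mean-grad}
\end{equation}
Thus $(B\V{u})_K^2=(\int_K\operatorname{tr}\nabla_w\V{u})^2\le d\,|K|\,\|\nabla_w\V{u}\|_{L^2(K)}^2$. Dividing by $|K|$ and summing gives $\|G\|^2\le d$.
Finally, $\V{q}^TB\V{u}=\sum_e|e|(q_K-q_{K'})\,\V{u}_e\cdot\V{n}_{K,e}$, summed over the interior facets $e=K\cap K'$.
So $B^T\V{q}=\V{0}$ exactly when $\V{q}$ is constant.
\end{proof}

The inf-sup constant is $\beta=\sqrt{\gamma_2}$. The Schur complement $S=BA^{-1}B^T+\mu d_{11}\V{e}_1\V{e}_1^T$ enters through
\[
T=M^{-\frac12}SM^{-\frac12}=GG^T+\eps\,\V{e}_1\V{e}_1^T .
\]

\begin{lem}
\label{lem:small}
We have $T\ge\Gamma^{-1}I$, where
\begin{equation}
\Gamma=\frac1\delta\Big(1+\frac{\eps}{\beta^2}\Big)=\frac{|\Omega|}{\mu d_{11}}+\frac{|\Omega|}{\beta^2|K_1|}.
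\label{Gamma}
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:G}, $T\ge Y:=\beta^2(I-\V{v}\V{v}^T)+\eps\,\V{e}_1\V{e}_1^T$. On the invariant plane spanned by $\V{v}$ and $\V{e}_1$,
the matrix $Y$ has trace $\beta^2+\eps$ and determinant $\beta^2\eps(\V{v}^T\V{e}_1)^2=\beta^2\delta$.
Its two eigenvalues there are thus at least $\beta^2\delta/(\beta^2+\eps)=\Gamma^{-1}$.
On the orthogonal complement $Y=\beta^2I$, and $\beta^2\ge\Gamma^{-1}$ because $\delta\le\eps$.
\end{proof}

In particular, $S$ and $\mathcal{A}$ are nonsingular. Since $\V{v}^TT\V{v}=\delta$ and $\V{v}$ is not an eigenvector of $T$, we also have
$\lambda_1(T)<\delta$. So Lemma~\ref{lem:small} is sharp as $\eps/\beta^2\to0$, and it corrects the inequality
$\lambda_1(T)\ge\delta$ of \cite[Lemma 4.1]{HW}.

\begin{lem}
\label{lem:poly}
Let $0<a<b$, $\rho=\rho(a,b):=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, and $k\ge1$. There is a real polynomial $s$ of degree at most $k-1$ with $s(0)=1$ and
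\begin{equation}
\max_{a\le t\le b}|t\,s(t)|\le E_k(a,b):=2b\,\rho^{k-1}\Big(\frac{1-\rho}{1-\rho^k}\Big)^2\le2b\,\rho^{k-1}.
\label{Ek}
\end{equation}
\end{lem}

\begin{proof}
Put
\[
t(z)=\frac{b\,(1-\rho z)(1-\rho/z)}{(1+\rho)^2},\qquad F(z)=z^{1-k}\big(1+\rho z+\dots+(\rho z)^{k-1}\big)^2 .
\]
The sum $F(z)+F(1/z)$ is a polynomial of degree at most $k-1$ in $z+1/z$, and hence in $t$. Call it $f(t)$.
On $|z|=1$, the variable $t=b|1-\rho z|^2/(1+\rho)^2$ covers $[a,b]$, and summing the geometric series gives
$|t f(t)|\le2t|F(z)|\le2b(1+\rho^k)^2/(1+\rho)^2$.
Since $t(\rho)=0$, we have $f(0)\ge F(\rho)=\rho^{1-k}(1-\rho^{2k})^2/(1-\rho^2)^2$. Take $s=f/f(0)$.
\end{proof}

The usual Chebyshev polynomial also gives the weaker bound in (\ref{Ek}). The stronger one is needed only for the factor $\omega$.

\section{Residual bound for MINRES with the block diagonal preconditioner}
\label{SEC:minres}

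MINRES is applied to the symmetric matrix
\begin{equation}
\mathcal{B}=\mathcal{P}_d^{-\frac12}\mathcal{A}\mathcal{P}_d^{-\frac12}=\begin{bmatrix}I&-G^T\\-G&-\eps\,\V{e}_1\V{e}_1^T\end{bmatrix}.
\label{calB}
\end{equation}
In this section $a=\beta^2/(1+\eps)$ and $b=d+3\eps+\eps^2$.

\begin{lem}
\label{lem:B}
The number $\eta=-\lambda_N(\mathcal{B})$ satisfies $0<\eta\le\eps$ and $1/\eta\le\Gamma+1$.
Every eigenvalue $\lambda$ of $\mathcal{B}$ other than $-\eta$ and $1$ lies outside $[-\eta,1]$ and satisfies $a\le\lambda(\lambda-1)\le b$.
\end{lem}

\begin{proof}
For $c\ge0$, let $\mathcal{B}_c$ be $\mathcal{B}$ with its $(2,2)$ block replaced by $-cI$. The singular value decomposition of $G$ splits
$\mathcal{B}_c$ into blocks of order one and two. Its eigenvalues are $-c$ (once), $1$ ($n-N+1$ times), and the roots of
\begin{equation}
(\lambda-1)(\lambda+c)=\gamma_i,\qquad i=2,\dots,N,
\label{quadratic}
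\end{equation}
of which $N-1$ lie below $-c$ and $N-1$ above $1$. Since $\mathcal{B}_\eps\le\mathcal{B}\le\mathcal{B}_0$, monotonicity and continuity in $c$
show that each $\lambda_j(\mathcal{B})$ equals $\lambda_j(\mathcal{B}_c)$ for some $c=c_j\in[0,\eps]$.
Hence $0\le\eta\le\eps$, and any eigenvalue $\lambda\ne-\eta,1$ lies outside $[-\eta,1]$ and solves (\ref{quadratic}) for some such $c$.
If $\lambda>1$, then $\lambda(\lambda-1)=\gamma_i\lambda/(\lambda+c)\in[a,d]$. Otherwise $\lambda<-c$ and $(\lambda+c)^2\le\gamma_i<4$,
so $1-\lambda\le3+c$ and $\lambda(\lambda-1)=\gamma_i+c(1-\lambda)\in[\beta^2,b]$.

An eigenvector $(\V{u},\V{p})$ for $-\eta$ has $\V{u}=G^T\V{p}/(1+\eta)$, so $\V{p}\ne\V{0}$ and
\begin{equation}
\eta(1+\eta)\,\V{p}=(T+\eta\eps\,\V{e}_1\V{e}_1^T)\,\V{p}.
\label{eta}
\end{equation}
Lemma~\ref{lem:small} gives $\eta(1+\eta)\ge\Gamma^{-1}$. Therefore $\eta>0$ and
$\frac1\eta=\frac1{\eta(1+\eta)}+\frac1{1+\eta}\le\Gamma+1$.
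\end{proof}

\begin{pro}
\label{pro:minres}
For all $\mu,d_{11}>0$ and $k\ge1$, the residuals of MINRES for $\mathcal{B}$ satisfy
\begin{equation}
\frac{\|\V{r}_{2k+1}\|}{\|\V{r}_0\|}\le\frac{\|\V{r}_{2k}\|}{\|\V{r}_0\|}\le(\Gamma+2)\,E_k(a,b).
\label{minres-1}
\end{equation}
\end{pro}

\begin{proof}
With $s$ from Lemma~\ref{lem:poly} and $t=\lambda(\lambda-1)$, use in (\ref{minimal}) the polynomial
\[
\phi(\lambda)=(1-\lambda)\Big(1+\frac\lambda\eta\Big)s(t)=-\Big(\frac1\lambda+\frac1\eta\Big)\,t\,s(t).
\]
It has degree at most $2k$, equals $1$ at $0$, and vanishes at $1$ and $-\eta$. At every other eigenvalue, Lemma~\ref{lem:B} gives $t\in[a,b]$ and
$0\le1/\lambda+1/\eta\le\Gamma+2$. As $\mathcal{B}$ is symmetric, $\|\phi(\mathcal{B})\|\le(\Gamma+2)E_k(a,b)$.
\end{proof}

To put this in the form (\ref{HW-1}), write $\rho=\rho(a,b)$ and $y=\|\V{r}_{2k+1}\|/\|\V{r}_0\|$.
Since $y\le1$, we have $y-2\rho^k\le y(1-\rho^k)^2$. Using $(1-\rho)^2/\rho=4a/(b-a)$, we get from (\ref{minres-1})
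\begin{equation}
\frac{\|\V{r}_{2k+1}\|}{\|\V{r}_0\|}\le\Big(2+\frac{8ab\,(\Gamma+2)}{b-a}\Big)\rho^k
=\omega\,\frac{2d}{\delta}\,\big(1+\mathcal{O}(\eps/\beta^2)\big)\big(\rho_0+\mathcal{O}(\eps)\big)^k .
\label{minres-2}
\end{equation}
The expansion is for $\eps\le\beta^2$, and its implied constants are absolute because $d-\beta^2\ge\frac12$ (Lemma~\ref{lem:beta}).
For $\beta^2\le d/5$ this is (\ref{HW-1}) with the same or a smaller leading constant.
For every $\beta$, (\ref{minres-1}) also gives $\|\V{r}_{2k+2}\|\le2b(\Gamma+2)\rho^k\|\V{r}_0\|$, which is (\ref{HW-1}) one step later.
The extra step is spent on the eigenvalue $1$. This eigenvalue is excluded in \cite[Lemma 3.1]{HW}, but
$(A^{\frac12}\V{u},\V{0})$ is an eigenvector for it whenever $B\V{u}=\V{0}$ and $\V{u}\ne\V{0}$.

\section{Residual bound for GMRES with the block triangular preconditioner}
\label{SEC:gmres}

GMRES is applied to
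\[
\mathcal{K}=\mathcal{P}_t^{-1}\mathcal{A}=\begin{bmatrix}I&-A^{-1}B^T\\0&X\end{bmatrix},\qquad X=M^{-1}S=M^{-\frac12}TM^{\frac12}.
\]

\begin{pro}
\label{pro:gmres}
Let $\Lambda=\sigma+\kappa(d-1+\eps)$. For all $\mu,d_{11}>0$ and $k\ge2$, the residuals of GMRES for $\mathcal{K}$ satisfy
\begin{equation}
\frac{\|\V{r}_k\|}{\|\V{r}_0\|}\le\Lambda\,\Gamma\,E_{k-1}(\beta^2,d+\eps)\le2(d+\eps)\,\Lambda\,\Gamma\,\rho(\beta^2,d+\eps)^{k-2}.
\label{gmres-1}
\end{equation}
If residuals are minimized and measured in the norm $(\|\V{u}\|^2+\V{p}^TM\V{p}/\lambda_{\max}(M))^{\frac12}$, the same holds with $\kappa$ replaced by $1$.
\end{pro}

\begin{proof}
For any polynomial $q$, the second block row of $q(\mathcal{K})$ is $[\,0\;\;q(X)\,]$, and the first block column of $I-\mathcal{K}$ is zero. Hence
\[
(I-\mathcal{K})\,q(\mathcal{K})\begin{bmatrix}\V{u}\\\V{p}\end{bmatrix}
=\begin{bmatrix}A^{-1}B^T\\I-X\end{bmatrix}q(X)\,\V{p}
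=\begin{bmatrix}A^{-\frac12}G^T\\M^{-\frac12}(I-T)\end{bmatrix}q(T)\,M^{\frac12}\V{p}.
\]
Now $\|G\|\le\sqrt d$, and $0\le T\le(d+\eps)I$ gives $\|I-T\|\le d-1+\eps$. Therefore
\begin{equation}
\|(I-\mathcal{K})\,q(\mathcal{K})\|\le\Lambda\,\|q(T)\|.
\label{reduction}
\end{equation}
In the weighted norm, the factors $M^{\pm\frac12}$ of the second row are absorbed by the weight, and $\kappa$ does not appear.

Let $\tau_1\le\dots\le\tau_N$ be the eigenvalues of $T$. Since $T\ge GG^T$, all but $\tau_1$ lie in $[\beta^2,d+\eps]$.
Take $s$ of degree at most $k-2$ from Lemma~\ref{lem:poly} for this interval, and set
\[
q(t)=\Big(1-\frac t{\tau_1}\Big)s(t)=-\Big(\frac1{\tau_1}-\frac1t\Big)\,t\,s(t).
\]
Then $q(\tau_1)=0$, and $0\le1/\tau_1-1/\tau_i\le\Gamma$ by Lemma~\ref{lem:small}. So $\|q(T)\|\le\Gamma E_{k-1}(\beta^2,d+\eps)$.
Use $\phi(t)=(1-t)q(t)$ in (\ref{minimal}).
\end{proof}

Suppose $\eps\le\beta^2/7$. Then $(d+\eps)\Gamma\le(8/7)^2d/\delta\le(d+1)/\delta$ and $2(d-1+\eps)\le d+2$, so (\ref{gmres-1}) yields
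\[
\frac{\|\V{r}_k\|}{\|\V{r}_0\|}\le\max\Big\{1,\frac\kappa2\Big\}\,\frac{2(d+1)(d+2+\sigma)}{\delta}
\Big(\frac{\sqrt{d+\eps}-\beta}{\sqrt{d+\eps}+\beta}\Big)^{k-2}.
\]
This is (\ref{HW-2}), with its printed constant if $\kappa\le2$ or if the weighted norm is used.
No $\kappa$ appears in \cite{HW} because $\|q(X)\|$ is identified there with $\max_i|q(\tau_i)|$.
That identity is valid in the $M$-norm, but not in general in the Euclidean norm.

\section{Bounds with the unperturbed convergence factor}
\label{SEC:exact}

The factors obtained so far, like those derived in \cite{HW}, tend to $\rho_0$ as $\eps\to0$. Because the regularization has rank one,
$\rho_0$ itself is available for every $\eps$ after at most two more steps. We first show that $\rho_0$ is not small,
so that these steps cost only an absolute constant.

\begin{lem}
\label{lem:beta}
We have $\beta^2\le(d+1)/2$. Consequently $\rho_0\ge7-4\sqrt3>1/14$ and $\omega\le12$.
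\end{lem}

\begin{proof}
Let $m$ be the number of interior facets. There are at least $d+1$ boundary facets, so $2m\le(d+1)(N-1)$.
Ordering the velocity by components gives $A=\operatorname{diag}(A_0,\dots,A_0)$ and $G=[G_1\ \cdots\ G_d]$.
Let $\widetilde G$ consist of the same blocks stacked vertically. By (\ref{mean-grad}), for a scalar weak function $u$, it maps $A_0^{1/2}u$ to
$(|K|^{-\frac12}\int_K\nabla_wu)_K$, which depends only on the $m$ facet values. So $\widetilde G$ has rank at most $m$,
and $\|\widetilde G\|\le1$ by the Cauchy--Schwarz inequality. In Frobenius norms,
$(N-1)\beta^2\le\|G\|_F^2=\|\widetilde G\|_F^2\le m$. The bounds on $\rho_0$ and $\omega$ follow by inserting $d=2,3$.
\end{proof}

\begin{pro}
\label{pro:exact}
For all $\mu,d_{11}>0$ and $k\ge0$, the residuals of MINRES for $\mathcal{B}$ and of GMRES for $\mathcal{K}$ satisfy, respectively,
\begin{equation}
\frac{\|\V{r}_{2k}\|}{\|\V{r}_0\|}\le10d\,(\Gamma+2)\,\rho_0^{\,k-2}\qquad\text{and}\qquad
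\frac{\|\V{r}_{k}\|}{\|\V{r}_0\|}\le2d\,\Lambda\,\Gamma\,\rho_0^{\,k-3}.
\label{exact}
\end{equation}
\end{pro}

\begin{proof}
We may assume $k\ge2$ for MINRES and $k\ge3$ for GMRES, since otherwise the bounds exceed $1$ (recall $\Gamma\ge\beta^{-2}$).
We use interlacing \cite[Section 4.3]{HornJohnson}: if $Y\le Z$ and $Z-Y$ has rank one, then
$\lambda_j(Y)\le\lambda_j(Z)\le\lambda_{j+1}(Y)$. Repeat the proofs of Propositions~\ref{pro:minres} and \ref{pro:gmres},
with $s$ taken for the interval $[\beta^2,d]$ and of degree one lower, and with the following changes.

For GMRES, interlacing with $GG^T$ gives $\tau_2,\dots,\tau_{N-1}\in[\beta^2,d]$. Multiply $q$ by $1-t/\tau_N$,
which vanishes at $\tau_N$ and lies in $[0,1]$ on the spectrum of $T$.

For MINRES, write $\lambda_j=\lambda_j(\mathcal{B})$. Interlacing with $\mathcal{B}_0$ gives $\lambda_j(\lambda_j-1)\in[\beta^2,d]$ for
$2\le j\le N-1$ and for $j\ge n+3$. The same holds for $j=1$ if $\lambda_1\ge-1$, because $\lambda_1\le\lambda_1(\mathcal{B}_0)$ and $d\ge2$.
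Apart from $-\eta$ and $1$, the only possible exceptions are thus $\lambda_-=\min\{\lambda_1,-1\}$ and $\lambda_+=\lambda_{n+2}\ge1$.
Multiply $\phi$ by $(1-\lambda/\lambda_-)(1-\lambda/\lambda_+)$. Where $\lambda(\lambda-1)\le d$ we have $|\lambda|<2.31$,
so this product has modulus at most $(1+|\lambda|)\max\{1,|\lambda|-1\}<5$.
\end{proof}

If $\eps\le\beta^2$, then $\delta\le\eps\le2$, so $\Gamma\le2/\delta$, $\Gamma+2\le6/\delta$, and $\Lambda\le\kappa(d+2+\sigma)$.
Together with $\rho_0>1/14$, (\ref{exact}) then gives (\ref{HW-1}) up to an absolute constant and (\ref{HW-2}) up to an absolute multiple of $\kappa$.

For any $\eps$, a relative residual $\mathit{tol}\in(0,1)$ is reached within
\[
6+\frac{2\log(10d(\Gamma+2)/\mathit{tol})}{\log(1/\rho_0)}\quad\text{MINRES steps},\qquad
4+\frac{\log(2d\Lambda\Gamma/\mathit{tol})}{\log(1/\rho_0)}\quad\text{GMRES steps}.
\]
To read these counts in terms of the mesh size $h$, one uses the same stability facts as \cite{HW}: on a quasi-uniform family of meshes,
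$\beta$ is bounded away from zero \cite{WangWangLiu} and $\sigma$ and $\kappa$ are bounded. None of our inequalities relies on these facts.
With them, (\ref{Gamma}) shows that both counts grow at most logarithmically in $1/h$ and $(\mu d_{11})^{\pm1}$.
This includes the choice $\mu=d_{11}=1$, which is tested numerically in \cite{HW} but violates the hypotheses of (\ref{HW-1}) and (\ref{HW-2}).

\section{Conclusions}
\label{SEC:conclusions}

For the pinned lowest-order WG system with an exact velocity block, the residual bounds for both methods follow from
the inequality $T\ge\Gamma^{-1}I$ and one polynomial on one interval. The argument uses the discretization only through
Lemma~\ref{lem:G} and, for the comparison of constants, Lemma~\ref{lem:beta}. In exact arithmetic and without restarts, the factor $\rho_0$
is valid for every viscosity and regularization parameter. We have not determined whether further properties of the WG matrices allow
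the factors in (\ref{omega}) to be removed when they exceed one.

\appendix

\section{Sharpness of the MINRES constant}
\label{SEC:sharp}

The next result shows that, for $\beta^2>d/5$, the leading constant of (\ref{HW-1}) does not follow from the spectral properties in Lemma~\ref{lem:G}.
Since $k\eps\to0$ in it, an $\mathcal{O}(\eps)$ change of the convergence factor makes no difference. The matrices are not claimed to come from a mesh.
The choice of the initial residual follows Greenbaum \cite{Greenbaum}.

\begin{pro}
Fix $\beta\in(0,\sqrt d)$ and $\theta\in(0,1)$, and let $\eps=k^{-2}$ and $\delta=\theta\eps$. For each large $k$ there are a matrix $G$
and a vector $\V{r}_0$ with the following properties. The eigenvalues of $GG^T$ satisfy $0=\gamma_1<\beta^2=\gamma_2\le\dots\le\gamma_N\le d$,
its unit null vector satisfies $(\V{v}^T\V{e}_1)^2=\theta$, and MINRES for the block matrix in (\ref{calB}) gives
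\[
\frac{\|\V{r}_{2k+1}\|}{\|\V{r}_0\|}\ge(1-o(1))\,\omega\,\frac{2d}{\delta}\,\rho_0^{\,k},\qquad k\to\infty .
\]
\end{pro}

\begin{proof}
Take $F$, $f$, and $E_k$ from Lemma~\ref{lem:poly} for $[\beta^2,d]$, so that $E_k=(1+o(1))\,2d\,\omega\rho_0^k$.
The polynomial $z^{k-1}F(z)$ has no zero in the closed unit disk and is positive on $[-1,1]$. Hence $\arg F$ passes from $0$ to $-(k-1)\pi$
along the upper unit semicircle. This gives points $\beta^2=t_1<\dots<t_k\le d$ at which
$(-1)^{j-1}t_jf(t_j)=2t_j|F|\ge2d(1-\rho_0^k)^2/(1+\rho_0)^2$.
Their Lagrange basis polynomials $L_j$ have sign $(-1)^{j-1}$ at $0$, and
$\sum_jL_j(0)f(t_j)=f(0)=F(\rho_0)+k^2\rho_0^{k-1}$. Therefore
\begin{equation}
\sum_{j=1}^k\frac{|L_j(0)|}{t_j}\le\frac{1+o(1)}{E_k}.
\label{lagrange}
\end{equation}

Choose an orthonormal basis $\V{v},\V{w}_0,\dots,\V{w}_k$ of $\mathbb{R}^{k+2}$ with $\V{e}_1=\sqrt\theta\,\V{v}+\sqrt{1-\theta}\,\V{w}_0$, and let
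$G=\sqrt d\,\V{w}_0\V{w}_0^T+\sum_{j=1}^k\sqrt{t_j}\,\V{w}_j\V{w}_j^T$. Lemmas~\ref{lem:small} and \ref{lem:B} apply to this $G$.
For large $k$ we have $\eta(1+\eta)<\beta^2$, so $\eta(1+\eta)$ is the smallest eigenvalue of the matrix in (\ref{eta}).
The Rayleigh quotient at $\V{v}$ then gives $\eta\le\delta$.

Since $\V{w}_j\perp\V{e}_1$ for $j\ge1$, the spectrum of $\mathcal{B}$ contains the $2k+2$ numbers $-\eta$, $1$, and the roots of $\lambda(\lambda-1)=t_j$.
Let $\ell_\lambda$ be their Lagrange basis polynomials and $L=\sum_\lambda|\ell_\lambda(0)|$. Let $\V{r}_0$ be the unit vector with components
$(|\ell_\lambda(0)|/L)^{1/2}$ along corresponding unit eigenvectors. If $\deg\phi\le2k+1$ and $\phi(0)=1$, the Cauchy--Schwarz inequality gives
$1=\sum_\lambda\ell_\lambda(0)\phi(\lambda)\le L\,\|\phi(\mathcal{B})\V{r}_0\|$. So $\|\V{r}_{2k+1}\|\ge1/L$.

Because $k\eta\to0$, the nodes $-\eta$ and $1$ contribute $1+o(1)$ to $L$. If $\lambda$ and $\lambda'$ are the two roots belonging to $t_j$, then
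\[
|\ell_\lambda(0)|=\frac{\eta}{|\lambda+\eta|\,|\lambda-1|}\cdot\frac{|\lambda'|}{|\lambda|+|\lambda'|}\cdot|L_j(0)|,
\]
so the pair contributes $(1+o(1))\,\eta\,|L_j(0)|/t_j$, uniformly in $j$. By (\ref{lagrange}), $\eta\le\delta$, and $\delta/E_k\to\infty$,
we conclude that $L\le(1+o(1))\,\delta/E_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AxelssonLindskog}
O.~Axelsson and G.~Lindskog.
On the rate of convergence of the preconditioned conjugate gradient method.
\emph{Numer. Math.}, 48:499--523, 1986.

\bibitem{BochevLehoucq}
P.~Bochev and R.~B. Lehoucq.
On the finite element solution of the pure Neumann problem.
\emph{SIAM Rev.}, 47:50--66, 2005.

\bibitem{Campbell}
S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley, and C.~D. Meyer.
GMRES and the minimal polynomial.
\emph{BIT}, 36:664--675, 1996.

\bibitem{FRSW}
B.~Fischer, A.~Ramage, D.~J. Silvester, and A.~J. Wathen.
Minimum residual methods for augmented systems.
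\emph{BIT}, 38:527--543, 1998.

\bibitem{Greenbaum}
A.~Greenbaum.
Comparison of splittings used with the conjugate gradient algorithm.
\emph{Numer. Math.}, 33:181--193, 1979.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem{HW}
W.~Huang and Z.~Wang.
Convergence analysis of iterative solution with inexact block preconditioning for weak Galerkin finite element approximation of Stokes flow.
arXiv:2409.16477, 2024.

\bibitem{HW2}
W.~Huang and Z.~Wang.
A general regularization strategy for singular Stokes problems and convergence analysis for corresponding discretization and iterative solution.
arXiv:2505.10404, 2025.

\bibitem{Jennings}
A.~Jennings.
Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method.
\emph{J. Inst. Math. Appl.}, 20:61--72, 1977.

\bibitem{LyuAnXu}
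H.~Lyu, D.~An, and Y.~Xu.
An efficient end-to-end quantum algorithm for the steady Stokes equations.
arXiv:2612.27899, 2026.

\bibitem{Rubin}
O.~Rubin.
Chebyshev polynomials in the complex plane and on the real line.
arXiv:2411.14175, 2024.

\bibitem{SilvesterWathen}
D.~Silvester and A.~Wathen.
Fast iterative solution of stabilised Stokes systems. Part II: Using general block preconditioners.
\emph{SIAM J. Numer. Anal.}, 31:1352--1367, 1994.

\bibitem{SSR}
B.~S. Southworth, A.~A. Sivas, and S.~Rhebergen.
On fixed-point, Krylov, and $2\times2$ block preconditioners for nonsymmetric problems.
\emph{SIAM J. Matrix Anal. Appl.}, 41:871--900, 2020. arXiv:1911.02664.

\bibitem{WangWangLiu}
Z.~Wang, R.~Wang, and J.~Liu.
Robust weak Galerkin finite element solvers for Stokes flow based on a lifting operator.
\emph{Comput. Math. Appl.}, 125:90--100, 2022.

\end{thebibliography}

\end{document}
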